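\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}

\title{\bf The Optimal Accuracy of Differentially Private Sketches\\ for Similarity Search and Distance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how accurately nearest neighbors and Euclidean distances can be recovered when every data vector is released separately under attribute-level differential privacy (DP). For $n$ vectors in $[-1,1]^p$, $\epsilon\le1$, and $p\ge C\epsilon^{-2}\log n$, the optimal additive error for both tasks is
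\[
\Theta\left(\frac1\epsilon\sqrt{\log n\cdot\log\frac{\epsilon^2p}{\log n}}\right).
\]
The lower bound holds for arbitrary mechanisms, including sign-based ones, with no limit on sketch size or computation. It also holds for $(\epsilon,\delta)$-DP with $\delta\le1/p$. In comparison, the guarantee of a single noisy random projection grows as $p^{1/6}$.

\medskip\noindent The formula follows from a description of the whole trade-off between distance scales. Let $\eta_j$ be the error allowed at the $j$-th dyadic scale. Up to constant factors, these errors can be achieved together if and only if $\sum_j\eta_j^{-2}\le\epsilon^2/\log n$. Thus the scales compete for one privacy budget, whatever the mechanism. The condition is attained under pure DP by \textbf{DP-MultiRP}, a sparse random projection. Its necessity rests on an information inequality for the heat flow on the hypercube.

\medskip\noindent We also find the optimal error for unbounded vectors under concentrated DP. Finally, \textbf{DP-Raw-Cal} removes the dependence on $p$ when the query is not private, or when the database owners may reply to it.
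\end{abstract}

\section{Introduction}

Search and recommendation systems compare vectors that describe people. One way to protect these vectors is to replace each of them, at collection time, by a sketch satisfying differential privacy (DP)~\citep{dwork06}. All later comparisons use the sketches alone. \citet{kenthapadi13} built such sketches from random projections. \citet{li23} developed a family of improvements and found experimentally that sketches made of randomized signs can outperform full-precision ones. Their comparisons lead to the question studied here:
\begin{quote}\itshape
What is the best search accuracy that any private sketch can offer, and can a nonlinear sketch beat every noisy random projection by more than a constant factor?
\end{quote}
The difficulty is that a sketch is released before its owner knows what it will be compared with. The same sketch has to serve near-duplicates and distant neighbors.

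\subsection{Private Random Projections and the Choice of Dimension}

Project two vectors at distance $D$ to $k$ dimensions with a public Gaussian matrix, and add $N(0,\sigma^2)$ noise to each projected value. \citet{kenthapadi13} showed that the natural unbiased estimator of $D^2$ has variance
\begin{equation}\label{eq:old}
2D^4/k+8\sigma^2D^2+8k\sigma^4.
\end{equation}
Analogous formulas hold for sparse projections with Laplace noise~\citep{stausholm21} and, for inner products, for the DP-OPORP sketch of \citet{li23}.

If $D$ is known in advance, then $k\approx D^2/\sigma^2$ estimates it with error $O(\sigma)$. \citet{kenthapadi13} pointed out that this dependence on the distance is an obstacle to choosing $k$. With one $k$ for all distances up to $R$, formula \eqref{eq:old} gives a worst-case error of order $R/\sqrt k+\sigma k^{1/4}$. The minimum over $k$ has order $\sigma^{2/3}R^{1/3}$.

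\subsection{Sign Sketches and Multi-Level Sketches}

Formula \eqref{eq:old} does not limit nonlinear sketches. For example, the smooth flipping rule of \citet{li23} perturbs a sign less when the projected value is far from zero. Without privacy, a single collection of sign projections is informative at many angular scales, so one might hope that a private version could serve many scales at no extra cost.

Another approach is to keep a separate sketch for each scale. \citet{pagh21} do this for Hamming distance $H$, using subsampling and noisy parities. Their sketch is small and linear over $GF(2)$, and has error $\tilde O((H/\epsilon)^{2/3})$ when tuned to $H$.

\subsection{Lower Bounds for Two-Party Privacy}

For constant $\epsilon$, \citet{mcgregor10} proved that two private parties must incur error $\tilde\Omega(\sqrt p)$ in the Hamming distance of their $p$-bit inputs, and $\Omega(\sqrt p)$ for small constant $\epsilon$. \citet{haitner22} obtained $\Omega(\sqrt p)$ for every constant $\epsilon$. These results allow interaction, but each concerns a single scale. For Euclidean distance they give only a constant lower bound. To our knowledge, no earlier result excludes a private sketch whose additive error is independent of the dimension.

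\subsection{Optimal Private Sketches: Algorithms and Results}

We use the model of \citet{li23}, in which a change of size $\beta$ in one coordinate is protected and the shared randomness is public. Let $\epsilon\le\beta\le1$ and $D_0=(\beta/\epsilon)\sqrt{\log n}$. Let $\eta_j$ be the error allowed at distances near $2^jD_0$. Our contributions are as follows.

\begin{itemize}
\item In Section~\ref{sec:upper}, we show that DP-MultiRP achieves errors $O(\eta_j)$ under pure DP whenever $\sum_j(D_0/\eta_j)^2\le1$. The ingredients are standard. We combine them so that no additional logarithmic factor is lost.

\item In Section~\ref{sec:lower}, we prove our main result: every private sketch satisfies $\sum_j(D_0/\eta_j)^2=O(1)$. Like Kraft's inequality for code lengths, this condition is therefore both necessary and sufficient. With $L$ scales, the optimal additive error is $\Theta(D_0\sqrt L)$. Signs and other nonlinear operations can improve on DP-MultiRP only by a constant factor.

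\item In Section~\ref{sec:zcdp}, we determine the optimal additive error on all of $\mathbb R^p$ under concentrated DP.

\item In Section~\ref{sec:clear}, we achieve error $O(D_0)$ at all scales when the query is given in the clear, or when one reply to the query is allowed. This separates those models from private sketching by a factor of $\sqrt L$.
\end{itemize}

The lower bound draws on several earlier ideas. Traces and Frobenius norms of information matrices control locally private estimation and testing in \citet{barnes20} and \citet{acharya20}. Differentiating entropy twice along a semigroup is the method of \citet{bakry85}, developed for jump processes by \citet{caputo09}. Reducing a large correlation to a small one through a shared component appears in \citet{hadar19}. What we add is an inequality that sums the information in two sketches over all scales (Proposition~\ref{prop:info}).

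\section{Preliminaries}

Logarithms are natural unless marked otherwise, and $\|\cdot\|$ is the Euclidean norm. Constants $C,c,C_1,\dots$ and those in asymptotic notation are absolute. The distribution $\mathrm{Lap}(b)$ has density $e^{-|x|/b}/(2b)$. Except in Section~\ref{sec:zcdp}, the data domain is
\[
\mathcal U_R=\{u\in[-1,1]^p:\|u\|\le R\},\qquad 1\le R\le\sqrt p.
\]

\subsection{Differential Privacy}

\begin{definition}[Differential privacy]
Two vectors are $\beta$-adjacent if they differ in one coordinate, by at most $\beta$. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if
\[
\Pr(\mathcal M(u)\in O)\le e^\epsilon\Pr(\mathcal M(u')\in O)+\delta
\]
for all $\beta$-adjacent $u,u'$ and all events $O$. The case $\delta=0$ is called $\epsilon$-DP.
\end{definition}

Adding independent $\mathrm{Lap}(\beta/\epsilon)$ noise to a map of $l_1$-sensitivity at most $\beta$ gives $\epsilon$-DP~\citep{dwork06}. Iterating the definition shows that inputs joined by $g$ adjacencies satisfy it with parameters $(g\epsilon,ge^{g\epsilon}\delta)$.

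Except in Section~\ref{sec:zcdp} and Remark~\ref{rem:eps}, we assume $0<\epsilon\le\beta\le1$. For $n\ge2$, set
\begin{equation}\label{eq:par}
\sigma=\beta/\epsilon\ge1,\qquad D_0=\sigma\sqrt{\log n},\qquad D_j=2^jD_0,\qquad L=\lceil\log_2(2R/D_0)\rceil.
\end{equation}
We assume $R\ge D_0$. The \emph{scale} of a distance $D\le2R$ is the least $j\ge1$ with $D\le D_j$. It lies in $\{1,\dots,L\}$.

\subsection{Sketching Schemes and Error Profiles}

There is a query $u_0$ and a database $u_1,\dots,u_n$. A \emph{sketching scheme} draws a public seed $S$, independent of the data. The owner of $u_b$ releases $Y_b=\mathcal M_b(u_b;S)$ using independent private randomness. A decoder sees $S,Y_0,\dots,Y_n$. The mechanisms may differ between owners, and their outputs may lie in any standard Borel spaces.

The scheme is $(\epsilon,\delta)$-DP if every $\mathcal M_b(\cdot;S)$ is $(\epsilon,\delta)$-DP for every value of $S$. This covers noisy projections calibrated to the realized matrix, as well as DP-OPORP, DP-SignOPORP and smooth flipping.

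\begin{definition}[Error profiles]
A scheme has \emph{estimation profile} $(\eta_1,\dots,\eta_L)$ if, on every input, with probability at least $0.9$, the decoder estimates all pairwise distances, each distance of scale $j$ to within $\eta_j$.

It has \emph{search profile} $(\eta_1,\dots,\eta_L)$ if, on every input, with probability at least $0.9$, the decoder returns $\hat b\ge1$ with $\|u_0-u_{\hat b}\|\le D_*+\eta_j$. Here $D_*=\min_{b\ge1}\|u_0-u_b\|$ and $j$ is the scale of $D_*$.

A constant profile $\eta_j=\eta$ is called \emph{additive error} $\eta$.
\end{definition}

\section{DP-MultiRP: Differentially Private Multi-Scale Random Projections}\label{sec:upper}

Dividing $\epsilon$ among $L$ Laplace sketches would multiply the error by $L$. We divide the coordinates instead, which costs only $\sqrt L$. As in DP-OPORP~\citep{li23} and the sketch of \citet{pagh21}, each coordinate affects at most one released value.

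\subsection{A Table for One Scale}

A \emph{table} is a subsampled count-sketch~\citep{charikar04} with a radius $r$, a sampling probability $\pi$, and $m$ rows. Its \emph{accuracy} is $\alpha=\sigma/\sqrt\pi$ and its \emph{mass} is $m\pi$. Each row has $k=\lceil r^2/\alpha^2\rceil$ bins.

\begin{algorithm}[h]
\textbf{Input:} Data $u\in\mathcal U_R$; a collection of tables of total mass at most $1$

Using the public seed, assign each coordinate independently to at most one row in the collection. A given row of a table $(r,\pi,m)$ is chosen with probability $\pi$

Using the public seed, give each assigned coordinate an independent uniform bin in its row and an independent uniform sign

In every bin, release the signed sum of its coordinates plus independent $\mathrm{Lap}(\sigma)$ noise
\caption{DP-MultiRP}\label{alg:multi}
\end{algorithm}

Let $x_g,x_g'\in\mathbb R^k$ be row $g$ of one table in the sketches of $u$ and $v$. The table's estimate of $D^2=\|u-v\|^2$ is
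\[
\hat T=\operatorname{median}_{g\le m}T_g,\qquad T_g=\big(\|x_g-x_g'\|^2-4k\sigma^2\big)/\pi.
\]
The next lemma is proved in Appendix~\ref{app:table}.

\begin{lemma}[One table]\label{lem:table}
There is $C_1\ge1$ such that, if $\alpha\le r$ and $D\le4r$, then
\[
\Pr\big(|\hat T-D^2|>C_1\alpha r\big)\le3\cdot2^{-m}.
\]
\end{lemma}

\subsection{Combining the Scales}

Suppose that
\begin{equation}\label{eq:kraft}
\sum_{j=1}^L(D_0/\eta_j)^2\le1.
\end{equation}
Let $m=\lceil\log_2(120n^2)\rceil\le15\log n$ and $\bar\eta_j=\min\{\eta_l:1\le l\le L,\ |l-j|\le4\}$. For each $j$ with $j_0\le j\le L$, use two tables of radius $D_j$:
\begin{itemize}
\item a \emph{coarse} table with $m+j$ rows and $\pi=(2C_1\sigma/D_j)^2$, whose accuracy is $D_j/(2C_1)$;
\item a \emph{fine} table with $m$ rows and $\pi=(D_0/\bar\eta_j)^2/(18m)$, whose accuracy is $\alpha_j\le17\bar\eta_j$.
\end{itemize}
The coarse tables have total mass at most $4C_1^2\sum_{j\ge j_0}(m+j)4^{-j}/\log n$. Fix an absolute constant $j_0\ge1$ that makes this at most $1/2$. Each $\eta_l$ occurs in at most nine of the minima $\bar\eta_j$. So \eqref{eq:kraft} bounds the total mass of the fine tables by $1/2$ as well.

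To decode a pair, let $\hat\jmath$ be the largest $j$ whose coarse estimate exceeds $D_j^2$. If there is none, output $\hat D=0$. Otherwise clip the fine estimate at $\hat\jmath$ to $[D_{\hat\jmath}^2/4,16D_{\hat\jmath}^2]$ and output its square root $\hat D$. To search, return the database vector with the smallest estimated distance to the query.

\begin{theorem}[DP-MultiRP]\label{thm:upper}
Under \eqref{eq:kraft}, Algorithm~\ref{alg:multi} with these tables is $\epsilon$-DP. It has estimation profile and search profile $(C\eta_1,\dots,C\eta_L)$.
\end{theorem}

\begin{proof}
For every seed, the bin sums have $l_1$-sensitivity at most $\beta$. This proves privacy.

Fix a pair at distance $D$. Apply Lemma~\ref{lem:table} to every coarse table with $D\le4D_j$. Also apply it to the at most three fine tables with $D_j/2<D<4D_j$ and $\alpha_j\le D_j$. The total failure probability is at most $12\cdot2^{-m}\le0.1/n^2$. There are at most $3n^2/4$ pairs, so all these estimates are accurate with probability at least $0.925$. Assume this event.

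Each of these coarse estimates has error at most $D_j^2/2$. It therefore does not exceed $D_j^2$ when $D\le D_j/2$, and it does exceed $D_j^2$ when $2D_j\le D<4D_j$. If $D\ge2D_{j_0}$, an index of the latter kind exists in $[j_0,L]$. Hence one of two cases holds.
\begin{itemize}
\item Case I: $\hat D=0$ and $D<2D_{j_0}$. The error is $O(D_0)$, and $D_0\le\eta_l$ for every $l$ by \eqref{eq:kraft}.
\item Case II: $D_{\hat\jmath}/2<D<4D_{\hat\jmath}$. If $\alpha_{\hat\jmath}\le D_{\hat\jmath}$, the error is at most $C_1\alpha_{\hat\jmath}D_{\hat\jmath}/D\le2C_1\alpha_{\hat\jmath}$. Otherwise clipping bounds it by $4D_{\hat\jmath}\le4\alpha_{\hat\jmath}$. So the error is $O(\bar\eta_{\hat\jmath})$.
\end{itemize}
In Case II the scale of $D$ lies between $\hat\jmath$ and $\hat\jmath+2$. This proves the estimation profile.

For search, let $D_*$ have scale $l$. Its estimate is at most $8D_*$ and has error $O(\eta_l)$. If the returned vector is in Case I, its distance is $O(\eta_l)$ and we are done. Otherwise its index $\hat\jmath$ satisfies $D_{\hat\jmath}/2\le8D_l$ and $D_*<4D_{\hat\jmath}$, so $|\hat\jmath-l|\le4$. Its estimate then also has error $O(\eta_l)$, and its distance is at most $D_*+O(\eta_l)$.
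\end{proof}

\begin{remark}
For the constant profile $\eta_j=D_0\sqrt L$, the sketch has $O(R^2/(\sigma^2L)+L\log n+L^2)$ bins. Computing it takes one addition per nonzero coordinate and one noise sample per bin.
\end{remark}

\section{A Matching Lower Bound for All Private Sketches}\label{sec:lower}

We now show that condition \eqref{eq:kraft} is necessary up to a constant.

\begin{theorem}[Necessity]\label{thm:lower}
Let $\delta\le\beta/R^2$. Suppose an $(\epsilon,\delta)$-DP sketching scheme has search profile or estimation profile $(\eta_1,\dots,\eta_L)$, with all $\eta_j\ge\sqrt{\log n}$. Then
\[
\sum_{j=3}^{L-4}(D_0/\eta_j)^2\le C.
\]
This holds even if accuracy is required only on $\{-1,1\}^d\times\{0\}^{p-d}$, where $d=\lfloor R^2\rfloor$.
\end{theorem}

Increasing an entry of a profile preserves its validity. So the theorem applies to any profile after replacing $\eta_j$ by $\max\{\eta_j,\sqrt{\log n}\}$.

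The proof attaches a matrix $J_t$ to a mechanism whose input has been randomly perturbed for time $t$. Privacy bounds the integral of $\|J_t\|_F^2$ over all times. On the other hand, $\|J_t\|_F^2$ controls how well two sketches reveal a small change in distance at the scale corresponding to $t$. Accurate search at a scale therefore uses up part of the integral.

\subsection{Smoothed Mechanisms and Their Information Matrices}

For $w\in\{-1,1\}^d$, let $w^i$ be $w$ with coordinate $i$ flipped. A \emph{time-$t$ perturbation} flips each coordinate independently with probability $\tau(t)=(1-e^{-2t})/2$. Times add under composition, and the transition kernel is symmetric.

Let $q(y|u)$ be a mechanism on the cube with finitely many outputs. Discard outputs that have probability zero on every input. Let $q_t(\cdot|w)$ be its output law on a time-$t$ perturbation of $w$. For $t>0$ these probabilities are positive and satisfy the heat equation
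\begin{equation}\label{eq:heat}
\partial_tq_t(y|w)=\sum_{l=1}^d\big(q_t(y|w^l)-q_t(y|w)\big).
\end{equation}
Define
\[
h_i(y)=\frac{q_t(y|w^i)}{q_t(y|w)},\qquad
J_t(w)_{il}=\sum_yq_t(y|w)\,(h_i(y)-1)(h_l(y)-1).
\]
Each $h_i$ has mean $1$ under $q_t(\cdot|w)$, so $J_t(w)$ is a covariance matrix. Its diagonal entries are the divergences $\chi^2(q_t(\cdot|w^i)\,\|\,q_t(\cdot|w))$.

Call a mechanism \emph{$(\kappa,t_*)$-regular} if all these divergences are at most $\kappa$ for all $t\ge t_*$, where $t_*>0$. This definition also makes sense for infinite output spaces. Privacy enters the proof only through the next lemma, proved in Appendix~\ref{app:regular}.

\begin{lemma}[Privacy implies regularity]\label{lem:regular}
Suppose $\delta\le\beta/R^2$ and $\sigma^2\le d/2$. The restriction to the cube of an $(\epsilon,\delta)$-DP mechanism on $\mathcal U_R$ is $(2000/\sigma^2,\ \sigma^2/d)$-regular.
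\end{lemma}

Below, $\E_w$ denotes the uniform average over the cube.

\begin{lemma}[One budget for all times]\label{lem:budget}
A $(\kappa,t_*)$-regular mechanism with finitely many outputs satisfies
\[
\int_{t_*}^\infty\E_w\|J_t(w)\|_F^2\,dt\le2\kappa(1+\kappa)d.
\]
\end{lemma}

\begin{proof}
Abbreviate $f=q_t(y|w)$, $f_i=q_t(y|w^i)$ and $f_{il}=q_t(y|(w^i)^l)$, so that $f_{ii}=f$. Let
\[
\mathcal E(t)=\sum_i\E_w\sum_yf_i\log\frac{f_i}{f}.
\]
This is a sum of averaged KL divergences. Thus $\mathcal E\ge0$, and $\mathcal E(t_*)\le d\kappa$ because $\KL\le\chi^2$. By \eqref{eq:heat},
\[
\mathcal E'(t)=\sum_{i,l}\E_w\sum_y\left[\Big(1+\log\frac{f_i}{f}\Big)(f_{il}-f_i)-\frac{f_i}{f}(f_l-f)\right].
\]
We have $\sum_y(f_{il}-f_i)=0$ and $\sum_yf_if_l/f=1+J_{il}$. The substitution $w\mapsto w^l$ gives
\[
\E_w\sum_yf_i\log(f_i/f)=\E_w\sum_yf_{il}\log(f_{il}/f_l).
\]
Consequently,
\[
-\mathcal E'(t)=\sum_{i,l}\E_w\left[J_{il}-\sum_yf_{il}\log\frac{f_if_l}{f\,f_{il}}\right]
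\ge\sum_{i,l}\E_w\big[J_{il}-\log(1+J_{il})\big],
\]
by Jensen's inequality with the probability weights $f_{il}$.

For $t\ge t_*$, Cauchy--Schwarz gives $J_{il}\le\kappa$. For $-1<x\le\kappa$,
\[
x-\log(1+x)=\int_0^x\frac{z}{1+z}\,dz\ge\frac{x^2}{2(1+\kappa)}.
\]
Hence $\E_w\|J_t(w)\|_F^2\le-2(1+\kappa)\mathcal E'(t)$. Integrating proves the claim.
\end{proof}

\subsection{The Information Shared by Two Sketches}

Draw $W$ uniformly from the cube and let $X$ be a time-$s$ perturbation of $W$. Let $U,V$ be independent time-$t$ perturbations of $X$. Apply two mechanisms $q,q'$ independently to $U,V$, obtaining $Y,Z$. Define the conditional mutual information
\[
G(t,s)=I(Y;Z\mid W).
\]
Note that $G(t,0)=0$. Primes below refer to the mechanism $q'$.

\begin{lemma}\label{lem:mi}
Suppose $q,q'$ are $(\kappa,t_*)$-regular and have finitely many outputs. Put
$\Phi(t)=\E_w\|J_t(w)\|_F^2+\E_w\|J'_t(w)\|_F^2$. For $t\ge t_*$ and $0\le s\le1/4$,
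\[
\partial_sG(t,s)\le s\,\Phi(t+s)+d\kappa s^2/t^2.
\]
\end{lemma}

\begin{proof}
Let $Q_w$ be the law of $(Y,Z)$ given $W=w$. Its marginals are $Q_w^Y=q_{t+s}(\cdot|w)$ and $Q_w^Z=q'_{t+s}(\cdot|w)$. All three laws solve \eqref{eq:heat} in the variable $s$. For any positive channel $f$ solving that equation, the substitution $w\mapsto w^i$ gives
\[
\partial_s\E_w\Big[-\sum_yf\log f\Big]=-\sum_i\E_w\sum_y(f_i-f)\log f=\sum_i\E_w\sum_yf_i\log\frac{f_i}{f}.
\]
Apply this to each entropy in $G=H(Y|W)+H(Z|W)-H(Y,Z|W)$:
\[
\partial_sG=\sum_i\E_w\Big[\KL(Q^Y_{w^i}\|Q^Y_w)+\KL(Q^Z_{w^i}\|Q^Z_w)-\KL(Q_{w^i}\|Q_w)\Big].
\]
Let $h_i,h_i'$ be the likelihood ratios at $w$ and time $t+s$. The bracket equals
\[
\E_{Q_{w^i}}\log\frac{h_i(Y)h_i'(Z)\,Q_w(Y,Z)}{Q_{w^i}(Y,Z)}.
\]
By Jensen's inequality it is at most $\log\E_{Q_w}[h_i(Y)h_i'(Z)]$. Since $\log x\le x-1$,
\begin{equation}\label{eq:cov}
\partial_sG\le\sum_i\E_w\operatorname{Cov}_{Q_w}\big(h_i(Y),h_i'(Z)\big).
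\end{equation}

Fix $w$ and $i$. Set $\mu=e^{-2(t+s)}$ and $\phi_l(u)=(w_lu_l-\mu)/\sqrt{1-\mu^2}$. Given $W=w$, the products $\phi_A=\prod_{l\in A}\phi_l$ form an orthonormal basis under the law of $U$, which is also the law of $V$. The pairs $(U_l,V_l)$ are independent across $l$, and $\E[U_lV_l]=e^{-4t}$. Therefore $\E[\phi_A(U)\phi_B(V)]=\rho^{|A|}\mathbf 1\{A=B\}$, where
\[
\rho=\frac{e^{-4t}-\mu^2}{1-\mu^2}=\frac{e^{4s}-1}{e^{4(t+s)}-1}\le\frac{s}{t+s}\le\frac st.
\]
The first inequality uses convexity of the exponential.

Expand $\psi(u)=\sum_yq(y|u)h_i(y)$ as $\sum_Aa_A\phi_A(u)$, and define $a'_A$ in the same way from $q'$ and $h_i'$. Then $a_\emptyset=1$. Conditional expectation does not increase variance, so
\[
\sum_{A\ne\emptyset}a_A^2\le J_{t+s}(w)_{ii}\le\kappa,
\]
and likewise for $a'$.

To find the coefficients of degree one, start the perturbation from $w^l$ instead of $w$. The coordinates remain independent. The function $\phi_l$ now has mean $-2\mu/\sqrt{1-\mu^2}$, and the other coordinate functions still have mean zero. The mean of $\psi$ becomes $\sum_yq_{t+s}(y|w^l)h_i(y)=1+J_{t+s}(w)_{il}$. Thus
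\[
J_{t+s}(w)_{il}=-\frac{2\mu}{\sqrt{1-\mu^2}}\,a_{\{l\}}.
\]
We have $\rho(1-\mu^2)/(4\mu^2)=(e^{4s}-1)/4$. Applying Cauchy--Schwarz to the terms with $|A|\ge2$ gives
\[
\operatorname{Cov}_{Q_w}\big(h_i(Y),h_i'(Z)\big)=\sum_{A\ne\emptyset}\rho^{|A|}a_Aa'_A
\le\frac{e^{4s}-1}{4}\sum_lJ_{t+s}(w)_{il}J'_{t+s}(w)_{il}+\rho^2\kappa.
\]
Finally, use $xy\le(x^2+y^2)/2$ and $(e^{4s}-1)/4\le2s$, and substitute into \eqref{eq:cov}.
\end{proof}

\begin{proposition}[Information summed over scales]\label{prop:info}
Let $q,q'$ be $(\kappa,t_*)$-regular mechanisms with standard Borel output spaces. Take finitely many pairs $(t_j,\Delta_j)$ such that $t_j\ge t_*$, $0<\Delta_j\le\min\{t_j,1/4\}$, and the intervals $[t_j,3t_j]$ are disjoint. Let $\bar G_j=t_j^{-1}\int_{t_j}^{2t_j}G(t,\Delta_j)\,dt$. Then
\begin{equation}\label{eq:info}
\sum_j\left(\frac{t_j\bar G_j}{d\Delta_j^2}-\kappa\frac{\Delta_j}{t_j}\right)\le4\kappa(1+\kappa).
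\end{equation}
\end{proposition}

\begin{proof}
First suppose the outputs are finite. Integrate Lemma~\ref{lem:mi} over $s\in[0,\Delta_j]$ and average over $t\in[t_j,2t_j]$. This gives
\[
\bar G_j\le\frac{\Delta_j^2}{t_j}\int_{t_j}^{3t_j}\Phi(t)\,dt+\frac{d\kappa\Delta_j^3}{t_j^2}.
\]
By Lemma~\ref{lem:budget}, the integrals sum to at most $4\kappa(1+\kappa)d$, which proves \eqref{eq:info}.

In general, quantize the outputs along increasing finite partitions that generate their $\sigma$-fields. Quantization preserves regularity, by data processing for $\chi^2$. The quantized mutual informations increase to $G$. So \eqref{eq:info} follows by monotone convergence.
\end{proof}

\subsection{Finding a Planted Neighbor}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $L\ge7$. For $3\le j\le L-4$, put
\[
t_j=\frac{D_j^2}{20d},\qquad\Delta_j=\frac{4D_j\eta_j}{d}.
\]
Here $D_j^2\ge64\sigma^2\log2$, $D_j<R/4$ and $d\ge R^2/2$. Hence $\sigma^2/d\le t_j\le1/160$, and Lemma~\ref{lem:regular} applies with $\kappa=2000/\sigma^2$. The intervals $[t_j,3t_j]$ are disjoint because $t_{j+1}=4t_j$.

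Call such a $j$ \emph{admissible} if $\eta_j\le D_j/1000$. In that case $\Delta_j/t_j=80\eta_j/D_j\le0.08$.

\medskip\noindent\textbf{The instance.} Fix an admissible $j$. Draw $t\in[t_j,2t_j]$, $W\in\{-1,1\}^d$ and $K\in\{1,\dots,n\}$ uniformly and independently. Let $X$ be a time-$\Delta_j$ perturbation of $W$. Let $u_0$ and $u_K$ be time-$t$ perturbations of $X$. Let every other $u_b$ be a time-$(t+\Delta_j)$ perturbation of $W$. All perturbations use independent randomness.

Given $t$ and $K$, the squared distance $\|u_0-u_b\|^2$ is four times a binomial variable. Its mean is
\[
2d(1-e^{-4t})\quad\text{if }b=K,\qquad 2d(1-e^{-4(t+\Delta_j)})\quad\text{if }b\ne K.
\]
Both means lie in $[0.39D_j^2,\,0.84D_j^2]$. Their difference is at least
\[
8d\Delta_je^{-4(t+\Delta_j)}\ge7d\Delta_j=28D_j\eta_j.
\]
Each binomial has variance at most $0.21D_j^2$, and $3D_j\sqrt{\log n}\le3D_j\eta_j\le0.003D_j^2$. By Bernstein's inequality, it deviates from its mean by more than $3D_j\sqrt{\log n}$ with probability at most $2n^{-9}$. So, with probability at least $0.99$, all $n$ squared distances are within $12D_j\eta_j$ of their means.

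On that event all $n$ distances lie in $(D_j/2,D_j)$ and have scale $j$. For $b\ne K$ we also have $\|u_0-u_b\|^2-\|u_0-u_K\|^2\ge4D_j\eta_j$, and therefore
\[
\|u_0-u_b\|>\|u_0-u_K\|+2\eta_j.
\]
Thus either kind of profile gives a decoder that identifies $K$ with probability at least $0.89$.

\medskip\noindent\textbf{The information required.} Let $P$ be the law of $(S,t,W,K,Y_0,\dots,Y_n)$. Define $Q$ by keeping the law of $(S,t,W,K)$ and making the sketches conditionally independent, with the same conditional marginals.

Each $u_b$ is marginally a time-$(t+\Delta_j)$ perturbation of $W$, whatever the value of $K$. Under $Q$, the decoder therefore identifies $K$ with probability at most $1/n$.

Under $P$, given $(S,t,W,K)$, the pair $(Y_0,Y_K)$ and the other sketches are mutually independent. Hence $\KL(P\|Q)=\E_{S,K}\bar G_j$, where $\bar G_j$ is computed for the mechanisms $\mathcal M_0(\cdot;S)$ and $\mathcal M_K(\cdot;S)$. Apply data processing to the event that the decoder is correct. The binary entropy of $0.89$ is less than $0.35$, so
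\begin{equation}\label{eq:fano}
\E_{S,K}\bar G_j\ge0.89\log n-0.35\ge\tfrac13\log n.
\end{equation}

\medskip\noindent\textbf{Summing over scales.} The mechanisms and the law of $(S,K)$ do not depend on $j$. We may therefore average \eqref{eq:info} over $(S,K)$ and insert \eqref{eq:fano}. Since $t_j/(d\Delta_j^2)=1/(320\eta_j^2)$, every set $\mathcal A$ of admissible scales satisfies
\[
\sum_{j\in\mathcal A}\left(\frac{\log n}{960\eta_j^2}-80\kappa\frac{\eta_j}{D_j}\right)\le4\kappa(1+\kappa).
\]
Write $x_j=D_0/\eta_j$, so that $\eta_j/D_j=2^{-j}/x_j$. Multiply by $960\sigma^2$ and use $\sigma\ge1$. For an absolute constant $C_2$, we get
\begin{equation}\label{eq:almost}
\sum_{j\in\mathcal A}\big(x_j^2-C_22^{-j}/x_j\big)\le C_2.
\end{equation}
Let $C_3=\max\{1000,(2C_2)^{1/3}\}$ and choose
\[
\mathcal A=\{3\le j\le L-4:\ x_j\ge C_32^{-j/3}\}.
\]
These scales are admissible, and each satisfies $C_22^{-j}/x_j\le x_j^2/2$. By \eqref{eq:almost}, they contribute at most $2C_2$ to $\sum_jx_j^2$. The remaining scales contribute at most $C_3^2\sum_{j\ge3}2^{-2j/3}=O(1)$.
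\end{proof}

\subsection{The Optimal Additive Error}

If all $\eta_j\ge D_0$, the scales omitted in Theorem~\ref{thm:lower} contribute at most $6$ to the sum. For such profiles, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that \eqref{eq:kraft} is necessary and sufficient, up to multiplying the profile by an absolute constant. Constant profiles give the following result.

\begin{theorem}[Optimal additive error]\label{thm:additive}
Suppose $R\ge CD_0$ for a sufficiently large constant $C$, and $0\le\delta\le\beta/R^2$. For both search and estimation, the optimal additive error of an $(\epsilon,\delta)$-DP sketching scheme on $\mathcal U_R$ is
\[
\Theta\big(D_0\sqrt L\big)=\Theta\left(\frac\beta\epsilon\sqrt{\log n\cdot\log\frac{\epsilon R}{\beta\sqrt{\log n}}}\right).
\]
\end{theorem}

\begin{proof}
For the upper bound, use $\eta_j=D_0\sqrt L$ in Theorem~\ref{thm:upper}. Conversely, suppose additive error $\eta$ is achieved, and let $\eta'=\max\{\eta,D_0\}$. Theorem~\ref{thm:lower} gives $\eta'\ge cD_0\sqrt{L-6}$. When $L$ exceeds a constant, this forces $\eta'>D_0$. Hence $\eta=\eta'=\Omega(D_0\sqrt L)$.
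\end{proof}

Taking $\beta=1$ and $R=\sqrt p$ gives the formula in the abstract.

\begin{remark}[Favoring close pairs]
A profile $\eta_j=O(D_0\sqrt j\,\log(j+1))$ is achievable for every $p$ and $R$. A profile $\eta_j=O(D_0\sqrt j)$ is not, because the harmonic series diverges.
\end{remark}

\begin{remark}[Cosine similarity]
The vectors in the lower bound all have norm $\sqrt d$. Ranking them by distance is the same as ranking them by cosine. Two such vectors at angle $\theta$ have distance $2\sqrt d\sin(\theta/2)$. Under the hypotheses of Theorem~\ref{thm:additive}, every scheme therefore has angular error $\Omega(D_0\sqrt L/R)$.
\end{remark}

\begin{remark}[Larger $\epsilon$]\label{rem:eps}
The results extend to $\epsilon\le B\beta$ for any fixed $B\ge1$, with $\sigma=\max\{1,\beta/\epsilon\}$ and constants depending on $B$. Algorithm~\ref{alg:multi} remains private. The proof of Lemma~\ref{lem:regular}, with $\epsilon'=3B/\sigma$, gives $\kappa=C(B)/\sigma^2$. Nothing else changes.
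\end{remark}

\section{Unbounded Data Under Concentrated Differential Privacy}\label{sec:zcdp}

A mechanism is $\varrho$-zCDP if, for every $a>1$, the R\'enyi divergence of order $a$ between its output laws on adjacent inputs is at most $\varrho a$. We use two facts from \citet{bun16}. Gaussian noise of variance $v$ on a map of $l_2$-sensitivity $\Delta$ gives $\Delta^2/(2v)$-zCDP. Inputs joined by $g$ adjacencies satisfy the definition with $g^2\varrho$ in place of $\varrho$.

\begin{theorem}
Let $\beta>0$, $0<\varrho\le1$ and $p\ge C\log n$ for a sufficiently large constant $C$. For both search and estimation, the optimal additive error of a $\varrho$-zCDP sketching scheme on $\mathbb R^p$ is
\[
\Theta\left(\frac{\beta}{\sqrt\varrho}\sqrt{\log n\cdot\log\frac{p}{\log n}}\right).
\]
\end{theorem}

\begin{proof}
For the lower bound, let $g=\lfloor\varrho^{-1/2}\rfloor$ and restrict the inputs to $(g\beta/2)\{-1,1\}^p$. Along an edge of this cube, the R\'enyi divergence of order $2$ is at most $2$, so $\chi^2\le e^2-1$. Joint convexity of $\chi^2$ preserves this bound under perturbation. After rescaling the cube, the conclusion of Lemma~\ref{lem:regular} thus holds with $\sigma=1$ and $d=p$. The proofs of Theorems~\ref{thm:lower} and~\ref{thm:additive} apply with $\sigma=1$ and $R=\sqrt p$. Scaling back multiplies the error by $g\beta/2\ge\beta/(4\sqrt\varrho)$.

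For the upper bound, set $\sigma=\beta/\sqrt\varrho$ and $R=\sigma\sqrt p$, and define $D_j$ and $L$ from these values as in \eqref{eq:par}. Use the tables of Section~\ref{sec:upper} for $\eta_j=D_0\sqrt L$, with two changes. Put every coordinate in every row, multiplied by that row's $\sqrt\pi$, with independent bins and signs. Replace the Laplace noise by $N(0,2\sigma^2)$. In addition, release $\tilde u=u+N(0,2\sigma^2I_p)$. The total squared $l_2$-sensitivity is at most $2\beta^2$, so the sketch is $\varrho$-zCDP.

In the proof of Lemma~\ref{lem:table} we now have $A_g=D^2$ exactly. The step that uses bounded coordinates and $\sigma\ge1$ disappears, and the variance bound \eqref{eq:rowvar} still holds. So with probability at least $0.925$, the tables give error $O(D_0\sqrt L)$ on all pairs with $D\le2R$.

For each pair, let $T_0=\|\tilde u-\tilde v\|^2-4p\sigma^2$. Gaussian and chi-square tail bounds show that, with probability at least $0.99$, all pairs satisfy
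\[
|T_0-D^2|\le C'D_0(D+R).
\]
The hypothesis on $p$ ensures $C'D_0\le R/10$. If $T_0>2R^2$, then $D>R$ and $|\sqrt{T_0}-D|\le2C'D_0$, so we output $\sqrt{T_0}$. Otherwise $D\le2R$ and we use the tables. Returning the smallest estimate solves search with at most twice the estimation error.
\end{proof}

\section{DP-Raw-Cal: Queries in the Clear and One Reply}\label{sec:clear}

We return to the setting of \eqref{eq:par}. The lower bound used that both vectors are private and that their sketches are produced independently. We show that it fails if either condition is dropped.

Algorithm~\ref{alg:cal} applies randomized response~\citep{warner65} to the raw coordinates. It also releases the squared length of its own perturbation, with noise. This extra number resembles the correction terms stored with quantized vectors in non-private search, as in \citet{gao24}. For locally private estimation of quadratic functionals, a benefit from interaction was shown by \citet{butucea23}.

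\begin{algorithm}[h]
\textbf{Input:} Data $u\in[-1,1]^p$

Draw independent $Y_i\in\{-4\sigma,4\sigma\}$ with $\E Y_i=u_i$

Release $Y$ and $N=\|Y-u\|^2+\mathrm{Lap}(15\sigma^2)$
\caption{DP-Raw-Cal (raw data with a calibration value)}\label{alg:cal}
\end{algorithm}

\begin{theorem}[DP-Raw-Cal]
Algorithm~\ref{alg:cal} is $\epsilon$-DP. With probability at least $0.9$, all $n$ distances from the query to the database can be estimated to within $O(D_0)$ in either of the following settings:
\begin{enumerate}
\item The database vectors are released by Algorithm~\ref{alg:cal}, and the decoder knows the query.
\item The query is released by Algorithm~\ref{alg:cal}, and each database owner replies with one $\epsilon$-DP number.
\end{enumerate}
\end{theorem}

\begin{proof}
The log-probability of a value of $Y_i$ has derivative at most $1/(4\sigma-1)\le1/(3\sigma)$ in absolute value with respect to $u_i$. For fixed $Y$, the corresponding derivative of $\|Y-u\|^2$ is at most $2(4\sigma+1)\le10\sigma$. So the log-density of $(Y,N)$ changes between adjacent inputs by at most $\beta/(3\sigma)+10\beta/(15\sigma)=\epsilon$.

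Let $v$ be the other vector and $D=\|u-v\|$. In the first setting, put $N'=\|Y-v\|^2$. In the second, its owner sends $N'=\|Y-v\|^2+\mathrm{Lap}(15\sigma^2)$, which is $\epsilon$-DP by the same derivative bound. Then
\[
T=N'-N=D^2+2\langle Y-u,\,u-v\rangle+\zeta,
\]
where $\zeta$ is a sum of at most two $\mathrm{Lap}(15\sigma^2)$ variables. By Hoeffding's inequality and the Laplace tail, $|T-D^2|\le C(DD_0+D_0^2)$ with probability at least $1-0.1/n$. On that event,
\[
\big|\sqrt{\max\{T,0\}}-D\big|\le\min\big\{|T-D^2|/D,\ |T-D^2|^{1/2}\big\}=O(D_0).
\]
A union bound completes the proof.
\end{proof}

\section{Conclusion}

A private sketch that has error $\eta_j$ at one distance scale spends a fraction of order $(D_0/\eta_j)^2$ of its budget there. We have shown that these costs add up for every mechanism, and that a sparse random projection attains every allocation of the budget. This determines the optimal accuracy of nearest neighbor search and distance estimation from private sketches, up to constant factors.

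Two questions remain. We have not optimized the constants, so our results do not rank the algorithms of \citet{li23} at practical sizes. Also, under pure and approximate DP our bounds are tight for $\epsilon=O(\beta)$. They do not determine the dependence on $\epsilon/\beta$ when this ratio grows.

\appendix
\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:table}}\label{app:table}

\begin{proof}
Let $z=u-v$ and $A_g=\pi^{-1}\sum_{i\text{ in row }g}z_i^2$. Then $\E A_g=D^2$. Since $|z_i|\le2$ and $\sigma\ge1$,
\[
\operatorname{Var}(A_g)\le\pi^{-1}\sum_iz_i^4\le4D^2/\pi\le64\alpha^2r^2.
\]
Call a row \emph{high} if $A_g>D^2+2^9\alpha r$, and \emph{low} if $A_g<D^2-2^9\alpha r$. By Chebyshev's inequality, each event has probability at most $2^{-12}$.

We use the following facts about negative association~\citep{dubhashi98}. Indicators of mutually exclusive events are negatively associated. The property is preserved by unions of independent families and by nondecreasing functions of disjoint subfamilies. It implies that a joint upper tail, or a joint lower tail, is at most the product of the marginal tails. Hence the $A_g$ are negatively associated. Any $a$ specified rows are all high with probability at most $2^{-12a}$, and the same bound holds for low rows.

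Now condition on the assignment of coordinates to rows. The $T_g$ are then independent. Write $x_g-x_g'=\omega+\xi$, where $\omega$ is the vector of signed bin sums of $z$ and $\xi$ is the difference of the noise vectors. Expanding in the random signs gives $\E\|\omega\|^2=\pi A_g$ and $\operatorname{Var}(\|\omega\|^2)\le2(\pi A_g)^2/k$.

The entries of $\xi$ are independent and symmetric, with second moment $4\sigma^2$ and fourth moment $72\sigma^4$. The three terms in $\|\omega\|^2+2\langle\omega,\xi\rangle+\|\xi\|^2$ are uncorrelated. So $T_g$ has conditional mean $A_g$ and conditional variance at most
\begin{equation}\label{eq:rowvar}
2A_g^2/k+16\alpha^2A_g+56k\alpha^4.
\end{equation}
If the row is neither high nor low, then $A_g\le528r^2$. Also $r^2/\alpha^2\le k\le2r^2/\alpha^2$. Thus \eqref{eq:rowvar} is at most $C_4^2\alpha^2r^2$ for an absolute constant $C_4$. Call such a row \emph{noisy} if $|T_g-A_g|>2^6C_4\alpha r$. By Chebyshev's inequality and conditional independence, any $a$ specified rows are all noisy with probability at most $2^{-12a}$.

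Take $C_1=2^9+2^6C_4$. If the median is more than $C_1\alpha r$ from $D^2$, then at least $m/2$ rows are high, low or noisy. So at least $m/6$ rows are of one type. A union bound over types and sets of rows bounds this probability by $3\cdot2^m\cdot2^{-2m}=3\cdot2^{-m}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:regular}}\label{app:regular}

\begin{proof}
The endpoints of an edge of the cube are joined within $\mathcal U_R$ by $\lceil2/\beta\rceil\le3/\beta$ adjacencies. Their output laws therefore satisfy the DP inequality in both directions, with
\[
\epsilon'=3/\sigma,\qquad\delta'=3e^3/d.
\]
The laws $q_t(\cdot|w^i)$ and $q_t(\cdot|w)$ are mixtures of such pairs with the same weights, so they satisfy the same inequalities. Let $h$ be their likelihood ratio. The two input laws have likelihood ratio at most $1/\tau(t)$, and hence $h\le1/\tau(t)$.

With expectations under $q_t(\cdot|w)$, the two DP inequalities give
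\[
\E(h-e^{\epsilon'})_+\le\delta',\qquad\E(e^{-\epsilon'}-h)_+\le\delta'.
\]
Since $|h-1|\le(e^{\epsilon'}-1)+(h-e^{\epsilon'})_++(e^{-\epsilon'}-h)_+$, we obtain
\[
\E(h-1)^2\le3\big[(e^{\epsilon'}-1)^2+\delta'/\tau(t)+\delta'\big].
\]
For $t\ge\sigma^2/d$ we have $\tau(t)\ge\sigma^2/(2d)$, because $\sigma^2/d\le1/2$. Also $e^{3/\sigma}-1\le e^3/\sigma$ by convexity. The last display is therefore at most $3(e^6+9e^3)/\sigma^2\le2000/\sigma^2$.
\end{proof}

\end{document}
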